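# The Worst-Case Distortion of Polyak–Łojasiewicz Networks in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A Polyak–Łojasiewicz network (PLNet) models a loss as $\frac12\|\mathcal G(x)\|^2$ with $\mathcal G$ bi-Lipschitz. This paper asks how much distortion $\mathcal G$ needs when the loss is itself a PL function with Lipschitz gradient, condition number $\kappa$, and a unique minimizer of value zero. Distortion 1 always gives an approximation within a factor $\kappa$. We show that there is a universal $c>0$ such that, for every $1\le A\le c\kappa$, some smooth loss of this kind in dimension $O(\kappa^2\log^2\kappa)$ cannot be approximated within a factor $A$ unless the distortion is at least $(\kappa/A)^{c\kappa}$. The bound holds for every architecture, and with any quasi-convex potential in place of the quadratic. Conversely, in every dimension a factor 2 is achieved by some bi-Lipschitz map, not necessarily a certified network, of distortion $\kappa^{O(\kappa)}$. The worst-case distortion for factor 2, over all dimensions, is therefore $\kappa^{\Theta(\kappa)}$.

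## 1 Introduction

A learned surrogate loss is useful only if it can be minimized. Wang, Dvijotham and Manchester (2024) guarantee this through the architecture. Their BiLipNet is a map $\mathcal G:\mathbb R^n\to\mathbb R^n$ with certified bounds

$$\mu\|x-x'\|\le\|\mathcal G(x)-\mathcal G(x')\|\le\nu\|x-x'\|.\tag{1}$$

Their PLNet is $\frac12\|\mathcal G(x)\|^2$ plus a constant. It has a unique minimizer and satisfies the Polyak–Łojasiewicz (PL) condition. The *distortion* $\tau=\nu/\mu$ governs both the flexibility of the model and the cost of inverting it.

It is natural to hope for a quantitative converse: a PL loss with a unique minimizer and condition number $\kappa$ should be close to a PLNet of distortion polynomial in $\kappa$, at least if the layers and their certificates are good enough. This paper rules that out. In the worst case, improving on a plain quadratic by even a large constant factor costs distortion exponential in $\kappa$.

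| Approximation factor | Worst-case distortion over all dimensions |
|---|---|
| $\kappa$ | $1$ |
| $c\kappa$, for a small universal $c$ | at least $e^{\Omega(\kappa)}$ |
| between $2$ and $\kappa^{0.99}$ | $\kappa^{\Theta(\kappa)}$ |

### 1.1 Contributions

- For $1\le A\le c\kappa$ and dimension at least $C\kappa^2\log^2(\kappa/A)$, we construct a smooth PL loss whose factor-$A$ approximations need distortion $(\kappa/A)^{c\kappa}$ (Theorem 3.1). This is the main result.
- The key step attaches exponentially long curves to a chain-structured PL function while changing its condition number by only a constant factor (Proposition 3.7).
- We show that the exponent $\kappa\log\kappa$ is optimal for approximation by general bi-Lipschitz maps (Theorem 4.1).

### 1.2 Related work

**Normal forms for PL functions.** Boumal, Criscitiello and Rebjock (2026, Theorem 1.1) prove that a smooth PL function with a unique minimizer is a constant plus the squared norm of a diffeomorphism. Sontag (2026) weakens the PL hypothesis, and Grüne, Sontag and Wirth (1999) give an earlier normal form for Lyapunov functions. These theorems do not bound the distortion. We know of no published superpolynomial lower bound for it in terms of $\kappa$.

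**Hidden convexity.** Fatkhullin, He and Hu (2024) study convex functions composed with inverse-Lipschitz maps, and deduce the PL condition when the outer function is strongly convex. Our result limits the converse when the map is also required to be Lipschitz.

**Hard instances and geometric tools.** Our gated chain follows Carmon, Duchi, Hinder and Sidford (2020). Yue, Fang and Lin (2023) use chains for PL oracle lower bounds, and chains with decaying scales appear in Peng, Tang and Jia (2026). Those works count queries, whereas we measure the shape of sublevel sets. We also borrow multiscale embeddings (Assouad, 1983), sup-convolution (Lasry and Lions, 1986), and filling area as an obstruction to bi-Lipschitz equivalence (Gromov, 1993). Lemma 3.5 is in the spirit of paraconvexity (Michael, 1959). The upper bound adapts the classical technique of pushing along two collars in turn, as in Brown (1961).

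## 2 Preliminaries

Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. Numbered constants are fixed. A map $\mathcal G:\mathbb R^n\to\mathbb R^n$ satisfying (1) is onto, by invariance of domain.

**Definition 2.1.** The class $\mathcal P_\kappa(n)$ consists of the functions $f:\mathbb R^n\to[0,\infty)$ that vanish exactly at $0$, have an $L$-Lipschitz gradient, and satisfy

$$\tfrac12\|\nabla f(x)\|^2\ge mf(x)\qquad\text{for all }x,$$

for some $L,m>0$ with $L/m\le\kappa$.

The PL condition implies quadratic growth (Karimi, Nutini and Schmidt, 2016), so

$$\tfrac m2\|x\|^2\le f(x)\le\tfrac L2\|x\|^2.\tag{2}$$

**Definition 2.2.** For $A\ge1$, let $\tau_A(f)$ be the infimum of the distortions of bi-Lipschitz maps $\mathcal G$ with $f\le\frac12\|\mathcal G\|^2\le Af$. The **worst-case distortion** $T(\kappa,A)$ is the supremum of $\tau_A(f)$ over all $n$ and all $f\in\mathcal P_\kappa(n)$.

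By (2), the choice $\mathcal G(x)=\sqrt L\,x$ gives $T(\kappa,\kappa)=1$. A function is **quasi-convex** if its sublevel sets are convex.

## 3 Lower Bound on Distortion

**Theorem 3.1.** *There are universal $c,C>0$ with the following property. Let $1\le A\le c\kappa$ and $n\ge C\kappa^2\log^2(\kappa/A)$. Then there is a $C^\infty$ function $f\in\mathcal P_\kappa(n)$ such that, whenever $\mathcal G:\mathbb R^n\to\mathbb R^n$ is bi-Lipschitz with distortion $\tau$, $h$ is quasi-convex, and*

$$f\le h\circ\mathcal G\le Af\qquad\text{on }\{f\le1\},\tag{3}$$

*we have $\tau\ge(\kappa/A)^{c\kappa}$.*

**Remark 3.2.** A BiLipNet satisfying (3), with layer distortions $\tau_i$, must have $\sum_i\log\tau_i\ge c\kappa\log(\kappa/A)$. Neither greater width nor a tighter certificate can avoid this. Nor can the strongly convex potentials that Wang et al. suggest as a generalization.

**Remark 3.3.** The case $A=1$ shows that the diffeomorphism of Boumal et al. can be forced to have distortion $\kappa^{\Omega(\kappa)}$.

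In a convex set, a short loop bounds a disc of small area. We build a loss with a short loop at a low level, all of whose spanning discs are enormous unless they climb to a much higher level. The difficulty is to make the area as large as $\kappa^{\Omega(\kappa)}$ while keeping the PL inequality everywhere. Proofs are in Appendix B.

Fix integers $M\ge12$ and $K\ge1$, and set

$$N=K+M,\qquad\delta=e^{-K/M},\qquad\theta=\frac1{\delta\sqrt M}.$$

We assume $\theta\le1$. In the end $M$ will be of order $\kappa$, and $K$ of order $\kappa\log(\kappa/A)$.

### 3.1 Multiscale curves

We use one curve for each scale $2^{-k}$.

**Lemma 3.4.** *There are $d\le CN$ and smooth curves $\gamma_0,\dots,\gamma_N:[0,1]\to\mathbb R^d$ with $\|\gamma_k\|\le1$, $\|\gamma_k''\|\le C4^k$, and*

$$c_0\min\{1,2^k|s-s'|\}\le\|\gamma_k(s)-\gamma_k(s')\|\le C\min\{1,2^k|s-s'|\}.\tag{4}$$

The next lemma replaces a random parameter by a single value that works at all scales at once.

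**Lemma 3.5.** *Let $s$ be a random variable in $[0,1]$. Put $\bar\gamma_k=\mathbb E\gamma_k(s)$ and $V_k=\mathbb E\|\gamma_k(s)-\bar\gamma_k\|^2$. There is $s_*\in[0,1]$ such that*

$$\|\gamma_k(s_*)-\bar\gamma_k\|\le\tfrac23\sqrt{V_k}+CV_k\qquad\text{for all }k.$$

### 3.2 Gated chain

Each curve is given an amplitude $a_k\in\mathbb R$. The amplitudes are driven by a function $H$, defined explicitly in Appendix A.

**Proposition 3.6.** *There is a function $H(a_0,\dots,a_N)\ge0$, vanishing exactly at $0$, with the following properties.*

1. *$\nabla H$ is $C$-Lipschitz and $H\le CM\|\nabla H\|^2$. Also $H(ra)=r^2H(a)$ for $|a_0|\le1$ and $0\le r\le1$.*
2. *$|\partial_kH(a)|\le C(|a_{k-1}|+|a_k|)$ for $k\ge1$.*
3. *A path of length at most $C$ joins $0$ to $(2,0,\dots,0)$ within $\{H\le6\theta^2\}$.*
4. *If $a_0=1$ and $H(a)\le\delta^2/100$, then $\sum_{k>K}a_k^2\ge\delta^2/100$.*

Property 2 is the gate: an amplitude feels a force only if it or its predecessor is nonzero. Property 4 says that the hyperplane $a_0=1$ can be crossed cheaply only with the fine scales switched on.

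### 3.3 The hard loss

Write $x=(a,y_0,\dots,y_N)$ with $y_k\in\mathbb R^d$, and define

$$Q_s(x)=\varepsilon H(a)+\frac12\sum_{k=0}^N\|y_k-a_k\gamma_k(s)\|^2,\qquad F(x)=\min_{s\in[0,1]}Q_s(x).\tag{5}$$

Call $s$ *active* at $x$ if it attains the minimum. A minimum of smooth functions typically has saddles where the active gradients cancel. Here Lemma 3.5 and the gate prevent such cancellation.

**Proposition 3.7.** *There is a universal $\varepsilon\in(0,1]$ such that, for every $x$ and every random variable $s$ whose values are active at $x$,*

$$F(x)\le CM\,\|\mathbb E\nabla Q_s(x)\|^2.$$

We fix this $\varepsilon$. Since the inequality covers all averages of active gradients, it survives smoothing.

**Proposition 3.8.** *There is a $C^\infty$ function $f\in\mathcal P_{C_1M}\big((N+1)(d+1)\big)$ with $F-\theta^2\le f\le2F+\theta^2$, where $C_1\ge1$ is universal.*

### 3.4 From area to distortion

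Follow the path of Proposition 3.6 once with $s=0$ and once with $s=1$. At its far end only the short curve $\gamma_0$ is switched on, so the two routes close up into a short loop. A low-level spanning disc must cross $a_0=1$, and there it must follow the fine curves all the way from $s=0$ to $s=1$.

**Proposition 3.9.** *There is a universal $c_1\in(0,1]$ such that, if $A\ge1$, $A\theta^2\le c_1\delta^2$, and (3) holds for the function $f$ of Proposition 3.8 with $h$ quasi-convex, then $\tau\ge c\,\delta\,2^{K/2}$.*

Theorem 3.1 follows by taking $K$ as large as this proposition allows.

## 4 Upper Bound via Gradient Flow

**Theorem 4.1.** *Let $\kappa\ge2$, $0<\eta\le1$ and $f\in\mathcal P_\kappa(n)$. There is a bi-Lipschitz $\mathcal G$ of distortion at most $\kappa^{C\kappa}\eta^{-C}$ with*

$$f\le\tfrac12\|\mathcal G\|^2\le e^{6\eta}f\qquad\text{on }\mathbb R^n.$$

Together with Theorem 3.1, this gives the following.

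**Corollary 4.2.** *Fix $0<\beta<1$. For all sufficiently large $\kappa$ and all $2\le A\le\kappa^{1-\beta}$,*

$$\kappa^{c\beta\kappa}\le T(\kappa,A)\le\kappa^{C\kappa}.$$

**Remark 4.3.** Theorem 4.1 concerns arbitrary bi-Lipschitz maps. We do not claim that a BiLipNet attains the same bound with its layerwise certificate.

## 5 Conclusion

PL losses with Lipschitz gradient and a unique minimizer can be approximated by bi-Lipschitz quadratics, but constant-factor accuracy costs distortion $\kappa^{\Theta(\kappa)}$ in the worst case. The obstruction lies in the sublevel sets of the loss, so better layers cannot remove it. Our examples have dimension at least of order $\kappa^2$. We have not determined the growth rate in fixed dimension, and for $A$ proportional to $\kappa$ our two bounds differ by a factor $\log\kappa$ in the exponent.

## A Chain Construction

Let $S(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define

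$$\Psi(u)=S(2u),\qquad\Theta(u)=S\Big(\frac{1+u}2\Big),\qquad D(u)=\begin{cases}u^2&u\le0,\\0&0\le u\le1,\\2(u-1)^2&1\le u\le2,\\u^2-2&u\ge2.\end{cases}$$

Put $j=1-\Theta+D$. Then $j(1)=j'(1)=0$ and $j''\le4$ almost everywhere. Also $\Theta'(u)=\frac34(1-u^2)$ on $[-1,1]$. Checking each interval gives

$$j(u)\le2(1-u)^2,\qquad\Theta'(u)+|D'(u)|\ge\tfrac34|1-u|,\qquad D\le(D')^2.\tag{6}$$

Write $t=a_0$, and set

$$\lambda_k=M^{-1/2}e^{-k/M},\qquad\sigma(t)=|t|\big(\theta+(1-\theta)S(2-|t|)\big).$$

Thus $\theta|t|\le\sigma\le|t|$, with $\sigma=|t|$ for $|t|\le1$ and $\sigma=\theta|t|$ for $|t|\ge2$. Moreover,

$$\sum_{k\ge1}\lambda_k^2\le\frac12,\qquad\sum_{k>l}\lambda_k^2\le\frac M2\lambda_l^2,\qquad\theta\lambda_N=\frac1{eM}.\tag{7}$$

For $t\ne0$, put $u_0=1$ and $u_k=a_k/(\sigma\lambda_k)$ for $k\ge1$. Define

$$H=\frac{t^2}M+B,\qquad B=\sigma^2\sum_{k=1}^N\lambda_k^2\big[1-\Psi(u_{k-1})\Theta(u_k)+D(u_k)\big].\tag{8}$$

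For $t=0$, put $H=B=\sum_{k\ge1}a_k^2$. Each bracket is nonnegative, so $H\ge0$, and $H$ vanishes exactly at $0$.

## B Proofs

### B.1 Proof of Lemma 3.4

There are unit vectors $v_0,\dots,v_{2^N}$ in dimension $O(N)$ with $|\langle v_i,v_l\rangle|\le1/8$ for $i\ne l$. Indeed, normalized random sign vectors work, by Hoeffding's inequality and a union bound.

Take a smooth $\zeta\ge0$, supported in $[-1,1]$, whose integer translates sum to $1$. Set

$$\gamma(r)=\frac1{\sqrt2}\Big(\cos r,\ \sin r,\ \sum_i\zeta(r-i)v_i\Big),\qquad\gamma_k(s)=\gamma(2^ks).$$

The upper bounds are immediate. For $|r-r'|\le2$, the first two coordinates give $\|\gamma(r)-\gamma(r')\|\ge c|r-r'|$.

For $|r-r'|>2$, the two sums are convex combinations of disjoint sets of at most two vectors each. Their difference is $\sum_iw_iv_i$ with $\sum w_i^2\ge1$ and $\sum|w_i|=2$. Its squared norm is at least $1-4/8=1/2$. ∎

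### B.2 Proof of Lemma 3.5

Write $s=q(U)$, where $q$ is the nondecreasing quantile function and $U$ is uniform on $(0,1)$. Let $\mathcal E$ be the event $1/8\le U\le7/8$. We take the trimmed mean $s_*=\mathbb E[s\mid\mathcal E]$.

Fix $k$. If $6\sqrt{V_k}\ge c_0$, the claim holds because its left side is at most $2$.

Otherwise, note that each tail of $U$ has probability $1/8$. Each tail therefore contains a point where $\|\gamma_k(s)-\bar\gamma_k\|^2\le8V_k$. Call the corresponding parameters $s_-\le s_+$. Their images are within $6\sqrt{V_k}<c_0$ of each other, so (4) gives

$$2^k(s_+-s_-)\le6\sqrt{V_k}/c_0.$$

On $\mathcal E$ we have $s\in[s_-,s_+]$. In the Taylor expansion at $s_*$ the linear term has conditional mean zero, so

$$\big\|\gamma_k(s_*)-\mathbb E[\gamma_k(s)\mid\mathcal E]\big\|\le C4^k(s_+-s_-)^2\le CV_k.$$

Since $\gamma_k(s)-\bar\gamma_k$ has mean zero and $\mathbb P(\mathcal E^c)=1/4$, Cauchy–Schwarz gives

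$$\big\|\mathbb E[\gamma_k(s)\mid\mathcal E]-\bar\gamma_k\big\|=\tfrac43\big\|\mathbb E[(\gamma_k(s)-\bar\gamma_k)\mathbf 1_{\mathcal E^c}]\big\|\le\tfrac23\sqrt{V_k}.$$

Adding the two estimates proves the lemma. ∎

### B.3 Proof of Proposition 3.6

**Smoothness.** Let $b(u,u')=1-\Psi(u)\Theta(u')+D(u')-(u')^2$. This function is bounded and has a Lipschitz gradient. Its derivative in either argument vanishes when that argument is outside $[-2,2]$. Hence

$$\tilde b(v,v',r)=r^2b(v/r,v'/r)$$

has bounded second derivatives almost everywhere on $r>0$, and $\|\nabla\tilde b\|\le Cr$. Now

$$B=\sum_{k\ge1}a_k^2+\tilde b(\lambda_1\sigma,a_1,\lambda_1\sigma)+\sum_{k\ge2}\tilde b(e^{-1/M}a_{k-1},a_k,\lambda_k\sigma).$$

By (7), the linear map from $(\sigma,a_1,\dots,a_N)$ to the list of all these arguments has norm at most $C$. So $B-\sum_{k\ge1}a_k^2$, as a function of $(\sigma,a_1,\dots,a_N)$, has a $C$-Lipschitz gradient of norm at most $C\sigma$.

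Away from $t=0$, both $\sigma'$ and $\sigma''$ are bounded, and $\sigma''$ is supported in $1\le|t|\le2$. Thus $\nabla H$ is $C$-Lipschitz on each side of $t=0$. It has the same limit $(0,2a_1,\dots,2a_N)$ from both sides, so it is $C$-Lipschitz everywhere. Homogeneity on $|t|\le1$ follows from (8).

**Gate.** Let $p=\nabla H$. By continuity we may assume $t\ne0$. For $k\ge1$ we have $p_k=\sigma\lambda_kq_k$, where

$$q_k=D'(u_k)-\Psi(u_{k-1})\Theta'(u_k)-e^{-2/M}\Psi'(u_k)\Theta(u_{k+1}),$$

and the last term is omitted for $k=N$.

Each of $|D'(u)|$, $\Psi(u)$ and $\Psi'(u)$ is at most $C|u|$. Hence $|q_k|\le C(|u_{k-1}|+|u_k|)$. Property 2 follows because $\sigma\lambda_k|u_{k-1}|\le|a_{k-1}|$. For $k=1$ this uses $\sigma\le|t|$.

**PL inequality.** For $u_k\le1$, all three contributions to $q_k$ are nonpositive. For $u_k\ge1$, the last two vanish. Therefore

$$|q_k|\ge|D'(u_k)|+\Psi(u_{k-1})\Theta'(u_k).$$

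By (6), the $k$th bracket in (8) is always at most $1+q_k^2$. If $u_{k-1}\ge1/2$, then $|q_k|\ge\frac34|1-u_k|$ and the bracket is at most $4q_k^2$.

*Case 1: some $u_l<1/2$.* Take the first such $l$. Then $|q_l|\ge3/8$, and (7) gives

$$B\le4\|p\|^2+\tfrac M2\sigma^2\lambda_l^2\le CM\|p\|^2,\qquad|p_l|\ge\tfrac38\theta|t|\lambda_N=\frac{3|t|}{8eM}.$$

*Case 2: all $u_k\ge1/2$.* Then $B\le4\|p\|^2$, and

$$\partial_\sigma B=\sigma\sum_{k\ge1}\lambda_k^2\big(2j(u_k)-u_kj'(u_k)\big).$$

The function $2j(u)-uj'(u)$ is Lipschitz and vanishes at $1$. So $|\partial_\sigma B|\le C\sigma\sum\lambda_k^2|q_k|\le C\|p\|$, by Cauchy–Schwarz and (7). Since $p_0=2t/M+\sigma'\partial_\sigma B$, we obtain $|t|/M\le C\|p\|$.

In both cases $H=t^2/M+B\le CM\|p\|^2$.

**Path.** Follow $a_k=\sigma(t)\lambda_k$ for $0\le t\le2$, along which $B=0$. Then keep $t=2$ and shrink $a_1,\dots,a_N$ linearly to zero. On this segment $u_k\in[0,1]$, so $B\le\sigma(2)^2/2=2\theta^2$. Throughout, $t^2/M\le4/M\le4\theta^2$. The total length is at most $C$ by (7).

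**Barrier.** Let $t=1$, so that $\sigma=1$. Each of the $M$ indices $k>K$ has $\lambda_k^2\ge\delta^2/(e^2M)$. If $u_k<1/2$, its bracket is at least $1-\Theta(1/2)=5/32$.

If at least half of these indices have $u_k<1/2$, then $H\ge5\delta^2/(64e^2)>\delta^2/100$. Otherwise $\sum_{k>K}a_k^2\ge\delta^2/(8e^2)>\delta^2/100$. ∎

### B.4 Proof of Proposition 3.7

Use $\bar\gamma_k$, $V_k$ and $s_*$ from Lemma 3.5, and put

$$p=\nabla H(a),\qquad r_k=y_k-a_k\bar\gamma_k,\qquad\omega_k=a_kV_k,\qquad W^2=\sum_ka_k^2V_k,\qquad g=\|\mathbb E\nabla Q_s(x)\|.$$

Until $\varepsilon$ is chosen, no constant depends on it. Averaging (5) and its derivatives gives

$$F=\varepsilon H+\tfrac12\|r\|^2+\tfrac12W^2,\qquad\mathbb E\nabla_{y_k}Q_s=r_k,\qquad\mathbb E\partial_{a_k}Q_s=\varepsilon p_k+\omega_k-\langle r_k,\bar\gamma_k\rangle.$$

In particular,

$$\|r\|\le g,\qquad\|\varepsilon p+\omega\|\le2g.\tag{9}$$

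**Comparison with $s_*$.** Every value of $s$ is active, so $\mathbb EQ_s(x)\le Q_{s_*}(x)$. Lemma 3.5 and the triangle inequality give

$$W\le\Big(\sum_k\|y_k-a_k\gamma_k(s_*)\|^2\Big)^{1/2}\le\|r\|+\tfrac23W+C\|\omega\|.$$

With (9), this yields

$$W\le C(g+\varepsilon\|p\|).\tag{10}$$

**Use of the gate.** For an independent copy $s'$ of $s$, we have $V_k=\frac12\mathbb E\|\gamma_k(s)-\gamma_k(s')\|^2$. So (4) implies $V_k\le CV_{k-1}$ and $V_0\le CV_k$. Also $|p_0|\le C\|a\|$, since $\nabla H$ is Lipschitz and vanishes at $0$. Property 2 of Proposition 3.6 now gives

$$|\langle p,\omega\rangle|\le C\|a\|^2V_0+C\sum_{k\ge1}(a_{k-1}^2+a_k^2)V_k\le CW^2.\tag{11}$$

**Conclusion.** By (9)–(11), there is a universal $C_2\ge1$ with

$$\varepsilon\|p\|^2=\langle p,\varepsilon p+\omega\rangle-\langle p,\omega\rangle\le2g\|p\|+C_2\big(g^2+\varepsilon^2\|p\|^2\big).$$

Choose $\varepsilon=1/(2C_2)$ and absorb the last term into the left side. This gives $\|p\|\le Cg$, and then $W\le Cg$ by (10). Finally $H\le CM\|p\|^2$, so $F\le CMg^2$. ∎

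### B.5 Proof of Proposition 3.8

**A Lipschitz gradient.** All $\nabla Q_s$ are $L$-Lipschitz for a universal $L$. Define

$$f_0(x)=\max_z\big[F(z)-L\|z-x\|^2\big].$$

The function $\varphi(z)=\max_s[L\|z\|^2-Q_s(z)]$ is $L$-strongly convex. Its conjugate $\varphi^*$ is therefore convex with a $1/L$-Lipschitz gradient. Since $f_0(x)=\varphi^*(2Lx)-L\|x\|^2$, the gradient of $f_0$ is $2L$-Lipschitz. It equals $2L(z-x)$, where $z$ is the unique maximizer.

By Danskin's formula, $\partial\varphi(z)$ is the convex hull of the vectors $2Lz-\nabla Q_s(z)$ with $s$ active at $z$. The optimality condition $2Lx\in\partial\varphi(z)$ thus says that $\nabla f_0(x)=\mathbb E\nabla Q_s(z)$ for some random active $s$. Proposition 3.7 gives

$$f_0(x)\le F(z)\le CM\|\nabla f_0(x)\|^2.$$

Taking $z=x$ in the definition shows $f_0\ge F$. The quadratic upper bound for $Q_s$ at $x$ shows

$$f_0(x)\le Q_s(x)+\frac{\|\nabla Q_s(x)\|^2}{2L}\le2Q_s(x),$$

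where the last step uses $Q_s\ge0$. Hence $F\le f_0\le2F$. So $f_0$ vanishes exactly at $0$, and it has a PL constant $m_0\ge c/M$.

**A quadratic near the origin.** The maximizer satisfies $\|z\|\le2\|x\|$. Since $F$ is homogeneous of degree two on the unit ball, so is $f_0$ on the ball of radius $1/2$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes beyond a small $r_1<1/2$, and satisfies $|r\chi'|+|r^2\chi''|\le m_0/(2L)$. A slowly varying function of $\log r$ will do. Set

$$f_1(x)=(1-\chi(\|x\|))f_0(x)+\chi(\|x\|)L\|x\|^2.$$

Then $\nabla f_1$ is $CL$-Lipschitz and $0\le f_1-f_0\le Lr_1^2$. For $\|x\|\le r_1$, Euler's identity and (2) give

$$\langle\nabla f_1(x),x\rangle\ge2f_1(x)-\tfrac{m_0}2\|x\|^2\ge f_1(x).$$

So $\|\nabla f_1\|^2\ge f_1^2/\|x\|^2\ge m_0f_1/2$ there, and $f_1$ has PL constant $m_0/4$.

**Mollification.** Convolve $f_1$ with a narrow even mollifier and subtract the value at $0$. Call the result $f$. Its gradient is still $CL$-Lipschitz, and it equals $L\|x\|^2$ on a fixed ball about $0$.

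Outside that ball, $f_1$ and $\|\nabla f_1\|$ are bounded away from zero. As the width of the mollifier tends to zero, $f\to f_1$ and $\nabla f\to\nabla f_1$ uniformly. Choosing first $r_1$ and then the width small enough, we obtain that $f$ is positive away from $0$, has PL constant $m_0/8$, and satisfies $|f-f_0|\le\theta^2$. ∎

### B.6 Proof of Proposition 3.9

**The loop.** For $i\in\{0,1\}$, lift the path of Proposition 3.6 by setting $y_k=a_k\gamma_k(i)$. Extend the lift with $i=1$ by keeping $a=(2,0,\dots,0)$ and moving $y_0=2\gamma_0(s)$ from $s=1$ to $s=0$.

This gives $C$-Lipschitz paths $P_0,P_1:[0,1]\to\mathbb R^n$ from $0$ to a common point with $a_0=2$. On both paths $F\le6\theta^2$, so $f\le13\theta^2$. At any point of $P_i$ with $a_0=1$, the parameter $i$ is active.

**The disc.** On the unit square define

$$\Pi(r,r')=\mathcal G^{-1}\big((1-r')\mathcal G(P_0(r))+r'\mathcal G(P_1(r))\big).$$

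This map is $C\tau$-Lipschitz. Take $c_1<1/13$, so that $13A\theta^2<1$. By (3) on the paths and quasi-convexity, $h\circ\mathcal G\circ\Pi\le13A\theta^2$.

Using (3) again, $f\circ\Pi$ takes no value in $(13A\theta^2,1]$. The square is connected, so $f\circ\Pi\le13A\theta^2$ everywhere. Therefore

$$F\circ\Pi\le14A\theta^2\le14c_1\delta^2.\tag{12}$$

The coordinate $a_0\circ\Pi$ equals $0$ on the side $r=0$ and $2$ on the side $r=1$. A closed subset of a square that separates two opposite sides contains a connected set meeting the other two. So $\{a_0\circ\Pi=1\}$ contains a connected set $\mathcal C$ meeting both $r'=0$ and $r'=1$.

For each $\xi\in\mathcal C$, choose a parameter $s(\xi)$ active at $\Pi(\xi)$, taking $s(\xi)=i$ on the side $r'=i$.

**Separation.** We claim that, for $\xi,\xi'\in\mathcal C$,

$$|s(\xi)-s(\xi')|\ge2^{-K}\quad\Longrightarrow\quad\|\xi-\xi'\|\ge c\delta/\tau.\tag{13}$$

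Write $x=(a,y)$ and $x'=(a',y')$ for the two images, and $s,s'$ for the two parameters. Then

$$a_k\big(\gamma_k(s)-\gamma_k(s')\big)=\big(a_k\gamma_k(s)-y_k\big)+(y_k-y_k')+\big(y_k'-a_k'\gamma_k(s')\big)+(a_k'-a_k)\gamma_k(s').$$

For small $c_1$, (12) gives $H(a)\le14c_1\delta^2/\varepsilon\le\delta^2/100$. By property 4 of Proposition 3.6 and by (4), the left side has $\ell^2$ norm over $k$ at least $c_0\delta/10$. By (12), the right side has norm at most $2\sqrt{28c_1}\,\delta+2\|x-x'\|$.

For small $c_1$ this forces $\|x-x'\|\ge c_0\delta/40$. Since $\Pi$ is $C\tau$-Lipschitz, (13) follows.

**Counting.** The set $s(\mathcal C)$ contains $0$ and $1$. It meets every closed subinterval of $[0,1]$ of length $2^{-K}$, since otherwise (13) would split $\mathcal C$ into two nonempty sets at positive distance.

Choosing a point for every second dyadic interval of that length gives $2^{K-1}$ points of the unit square that are pairwise at least $c\delta/\tau$ apart. Comparing areas, $2^{K-1}\le C(\tau/\delta)^2$. ∎

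### B.7 Proof of Theorem 3.1

Set

$$M=\lfloor\kappa/C_1\rfloor,\qquad R=c_1M/A,\qquad K=\lfloor\tfrac M4\log R\rfloor.$$

If $\kappa/A$ exceeds a large universal constant, then $M\ge12$, $e\le\sqrt{\kappa/A}\le R\le\kappa/A$, and $K\ge\frac M8\log R$. Since $\delta^4\ge1/R$,

$$A\theta^2=\frac{c_1}{R\delta^2}\le c_1\delta^2.$$

In particular $\theta\le1$. Propositions 3.8 and 3.9 give a smooth $f$ of condition number at most $\kappa$ for which (3) implies

$$\tau\ge c\,e^{-K/M}2^{K/2}\ge c\,e^{K/4}\ge(\kappa/A)^{c\kappa}.$$

The dimension is $(N+1)(d+1)\le C\kappa^2\log^2(\kappa/A)$.

For larger $n$, add $\frac12\|\tilde x\|^2$ in the extra variables $\tilde x$ to every $Q_s$. This preserves Proposition 3.7. The proofs in B.5 and B.6 then apply unchanged, with $\tilde x=0$ on the two paths. ∎

### B.8 Proof of Theorem 4.1

Scale $f$ so that $m=1$ and $L\le\kappa$. For $x\ne0$ put

$$\ell(x)=\tfrac12\log(2f(x)),\qquad w(x)=\log\|x\|,\qquad\Lambda=1+\tfrac12\log\kappa.$$

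By (2), $w\le\ell\le w+\Lambda$. All maps below fix the origin.

**Two kinds of moves.** Let $X=2f\nabla f/\|\nabla f\|^2$, with $X(0)=0$. Then $\|X\|\le\sqrt{2f}$, and almost everywhere

$$\|DX\|\le2+2\kappa f/\|\nabla f\|^2\le\kappa+2.$$

Its flow $\Phi_t$ is therefore $e^{(\kappa+2)|t|}$-Lipschitz, and $\ell\circ\Phi_t=\ell+t$.

For an increasing bi-Lipschitz $\psi:\mathbb R\to\mathbb R$ with $\psi-\mathrm{id}$ bounded, define

$$P_\psi(x)=\Phi_{\psi(\ell(x))-\ell(x)}(x),\qquad R_\psi(x)=e^{\psi(w(x))-w(x)}x.$$

Their inverses are $P_{\psi^{-1}}$ and $R_{\psi^{-1}}$. The flow property and the identity $\|X\|\,\|\nabla\ell\|=1$ give

$$\operatorname{Lip}P_\psi\le(2+\operatorname{Lip}\psi)\,e^{(\kappa+2)\|\psi-\mathrm{id}\|_\infty}.\tag{14}$$

The same bound holds for $R_\psi$, which is the case $f=\frac12\|x\|^2$.

**One shell.** Let $\alpha=\eta/(\Lambda+\eta)$. Define three continuous increasing functions, each affine on the stated interval and of slope $1$ outside it:

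- $\rho$ maps $[0,\eta]$ onto $[0,\Lambda+1]$;
- $\chi$ maps $[\Lambda,\Lambda+1]$ onto $[0,\Lambda+1]$;
- $\psi(v)=\alpha v$ on $[0,2\Lambda+\eta]$.

Set

$$U=\Phi_\Lambda\circ R_\rho^{-1}\circ P_\chi\circ R_\rho,\qquad E_0=P_\psi\circ U.$$

If $w(x)\le0$, then $R_\rho$ fixes $x$ and $P_\chi$ acts as $\Phi_{-\Lambda}$. The resulting point has $w\le\ell\le0$, so $R_\rho^{-1}$ fixes it. Hence $U(x)=x$.

If $w(x)\ge\eta$, then $R_\rho(x)$ has $\ell\ge\Lambda+1$ and is fixed by $P_\chi$. Hence $U(x)=\Phi_\Lambda(x)$.

The image of $\{w<0\}$ under $U$ thus contains $\{\ell<0\}$, and the image of $\{w>\eta\}$ contains $\{\ell>2\Lambda+\eta\}$. By injectivity, $U$ maps the shell $\{0\le w\le\eta\}$ into $\{0\le\ell\le2\Lambda+\eta\}$. Consequently $0\le\ell\circ E_0\le2\eta$ on this shell.

On the inner sphere, $E_0$ moves each point along its flow line to level $\alpha\ell$. On the outer sphere, it moves each point to level $\alpha(\ell+\Lambda)=\eta+\alpha(\ell-\eta)$.

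**Gluing.** For $i\in\mathbb Z$, define $E_i$ in the same way after conjugating $\rho,\chi,\psi$ by the translation $v\mapsto v+i\eta$. On the sphere $\{w=i\eta\}$, both $E_{i-1}$ and $E_i$ move each point along its flow line to level $i\eta+\alpha(\ell-i\eta)$, so they agree there. Being homeomorphisms of $\mathbb R^n$, they map the enclosed ball onto the same set. These sets increase with $i$, have intersection $\{0\}$, and exhaust $\mathbb R^n$.

The map $E$ that equals $E_i$ on $\{i\eta\le w\le(i+1)\eta\}$ is therefore a homeomorphism of $\mathbb R^n$, and

$$-\eta\le\ell\circ E-w\le2\eta.$$

All the reparametrizations and their inverses have displacement at most $C\Lambda$ and slope at most $C\Lambda/\eta$. By (14), every $E_i^{\pm1}$ is $\kappa^{C\kappa}\eta^{-C}$-Lipschitz. The shells and their images form locally finite closed covers of $\mathbb R^n\setminus\{0\}$, so the same bound holds for $E^{\pm1}$.

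Finally take $\mathcal G=e^{2\eta}E^{-1}$. Then $0\le\log\|\mathcal G\|-\ell\le3\eta$, which is the required inequality. ∎
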